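# A Short Proof of the Bidirectional Propagation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

GBP (Chen et al., NeurIPS 2020) approximates the propagated features of a graph neural network by combining reverse pushes with random walks. Its main theorem bounds the error and the running time of this procedure. We give a short proof for the same algorithm. A telescoping sum shows that the whole error is the sampling error of one bounded random variable, and a degree-weighted norm pays for all pushes. The only outside result in the proof is Hoeffding's inequality. The argument allows signed features and avoids two invalid steps in the original analysis. Two examples show that the conventions we inherit from that analysis cannot be dropped.

## 1 Introduction

Many scalable graph neural networks propagate features over the graph once and then train an ordinary network on the result. Chen, Wei, Ding, Li, Yuan, Du and Wen [3] introduced GBP to accelerate the propagation. It pushes large feature entries to neighboring nodes and uses random walks to account for the remaining entries. Their Theorem 1 bounds the time needed to reach a given degree-scaled additive error at the training and testing nodes.

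The proof in [3] has three parts: 1) an invariant, checked by induction over individual pushes; 2) a bound on column sums, derived from the invariant and used to count pushes; 3) a Chernoff bound at each level, with an estimate of its mean and a union bound over levels. The last two parts each contain an invalid step, described in Section 2. We know of no other proof of the theorem.

**Contributions.** We replace this chain by two independent observations, each proved in a few lines.

- The norm $\sum_u d(u)|y(u)|$ never increases from one level to the next, and it bounds the cost of a level directly.
- The residues telescope, so an output entry has error $d(s)^r(\bar Z-\mathbb EZ)$ for a single bounded score $Z$ of a walk.

One application of Hoeffding's inequality then gives the theorem. We need no induction over individual pushes, no column-sum lemma, no bound on means or variances beyond the range of $Z$, and no union bound. The complete proof is Appendix A. Section 4 and Appendix B are supplements on which it does not depend.

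## 2 Existing analyses

Let $G=(V,E)$ be an undirected graph on $n\ge2$ nodes, each with a self-loop. Write $N(u)$ for the neighborhood of $u$, $d(u)=|N(u)|$ for its degree, and $d=\frac1n\sum_ud(u)$. This $d$ is within a factor of two of the value $|E|/n$ used in [3]. With adjacency matrix $\mathbf A$ and degree matrix $\mathbf D$, the random walk on $G$ has transition matrix $\mathbf M=\mathbf D^{-1}\mathbf A$.

**Bidirectional estimation** of multi-step transition probabilities by pushes and walks is due to Banerjee and Lofgren [2]. They prove the push invariant by induction, score a walk by the residues it meets, and average the cost over a random target. Their error analysis uses nonnegative residues and two Chernoff bounds, chosen according to the size of the mean. Shyamkumar, Banerjee and Lofgren [8] extend the method to sparse linear systems.

**The analysis of GBP** [3] adapts this plan to feature vectors. Its column-sum lemma takes the columns of $\mathbf M^\ell$ to sum to one, which in general is true only of the rows. Its concentration step replaces every residue by the threshold $r_{\max}$ inside the absolute value of a difference. The resulting "upper bound" is identically zero, because the empirical and true walk distributions both have mass one.

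**Later bidirectional methods** address other problems. For effective resistance, Cui, Wang and Wei [4] choose the number of walks from the range of an aggregated score, and they skip pushing in one parameter regime. We make both choices too. Kwok, Wei and Yang [6] treat diagonally dominant linear systems.

*Table 1: Structure of the arguments.*

| Analysis | Push identity | Push cost | Concentration |
|---|---|---|---|
| [2] | Induction over pushes | Identity, then counting over targets | Two bounds per level, union bound |
| [3] | Induction over pushes | Identity, then column sums | One bound per level, union bound |
| This paper | Telescoping sum | One norm inequality | One Hoeffding bound |

**Other related work.** We read the push phase as a truncated power iteration, as in the Nibble algorithm of Spielman and Teng [9]. Wu et al. [10] also relate pushes to power iteration. Charging a push to mass proportional to the degree is the standard argument for forward push [1, 7], and our norm carries it over to reverse push. The telescoping sum is the discrete variation-of-constants formula. These tools are known. The contribution here is a short and complete derivation of the GBP theorem from them.

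## 3 Bidirectional Propagation as Truncated Iteration

**Generalized PageRank.** Fix $L\ge1$, $r\in[0,1]$, and weights $w_0,\dots,w_L\ge0$ with sum at most one. Let $\mathbf X\in\mathbb R^{n\times F}$ be the feature matrix, and let $x_k$ be column $k$ of $\mathbf D^{-r}\mathbf X$. As in [3], these columns are normalized, so $\|x_k\|_1\le1$. The target is $\mathbf P=\sum_\ell w_\ell(\mathbf D^{r-1}\mathbf A\mathbf D^{-r})^\ell\mathbf X$, that is,

$$\mathbf P(s,k)=d(s)^r\sum_{\ell=0}^Lw_\ell\,(\mathbf M^\ell x_k)(s).\tag{1}$$

We want these entries within $d(s)^r\varepsilon$ for $s$ in a nonempty set $V_t\subseteq V$. We take $0<\varepsilon\le1$, since otherwise the zero matrix is already accurate.

### 3.1 The Algorithm

> **Algorithm 1** (Algorithm 1 of [3], in vector form). The parameters are $n_r$ and $r_{\max}$.
>
> 1. **Walk.** From each $s\in V_t$, sample $n_r$ independent random walks $v=(v_0,\dots,v_L)$ with $v_0=s$.
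>
> Then do the following for each column $k$.
>
> 2. **Push.** Set $y_0=x_k$. For $i=0,\dots,L-1$, let $q_i$ keep the entries of $y_i$ whose absolute value exceeds $r_{\max}$, and set
> $$\rho_i=y_i-q_i,\qquad y_{i+1}=\mathbf Mq_i.\tag{2}$$
> Finish with $q_L=y_L$ and $\rho_L=0$.
>
> 3. **Combine.** Give a walk $v$ the score
> $$Z(v)=\sum_{\ell=0}^Lw_\ell\sum_{i=0}^{\ell}\rho_i(v_{\ell-i}).\tag{3}$$
> Let $\bar Z$ be the average score of the walks from $s$, with $\bar Z=0$ if $n_r=0$. Output
> $$\hat{\mathbf P}(s,k)=d(s)^r\Big(\sum_{\ell=0}^Lw_\ell\,q_\ell(s)+\bar Z\Big).\tag{4}$$

In the notation of [3], $q_i$ and $\rho_i$ are column $k$ of the final reserve and residue matrices $\mathbf Q^{(i)}$ and $\mathbf R^{(i)}$. The entry $(\mathbf S^{(j)}\mathbf R^{(i)})(s,k)$ there is the average of $\rho_i(v_j)$ over the walks from $s$. Thus (4) is exactly the output of GBP.

**Cost model.** Arithmetic, table access and sampling a neighbor take unit time, and the output is stored sparsely. As in the theorem of [3], preparing the input is not charged: the features are normalized and their entries above the threshold are listed. Preparing them takes time linear in the size of $\mathbf X$.

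**Random features.** The time analysis in [3] assumes random features, without specifying a distribution. Define

$$d_X=\frac1F\sum_k\sum_ud(u)\,|x_k(u)|.$$

All we require of random features is $\mathbb E\,d_X\le d$. This holds whenever $\mathbb E|x_k(u)|$ does not depend on $u$. It also holds for i.i.d. rows before scaling (Appendix B.1), and for all features on a regular graph. The error bound needs no randomness in the features.

### 3.2 Analysis

The proofs are in Appendix A. The first lemma gives the cost for any input and any parameters.

**Lemma 1.** *Algorithm 1 runs in time $O\big(F\,(L+L^2|V_t|n_r+Ld_X/r_{\max})\big)$.*

The second lemma identifies the error. Put $b=Lr_{\max}$ if $r_{\max}<1$, and $b=1$ otherwise.

**Lemma 2.** *Fix $\mathbf X$, $s\in V_t$ and $k$, and let $Z$ be the score of a random walk from $s$. Then $|Z|\le b$ and*

$$\hat{\mathbf P}(s,k)-\mathbf P(s,k)=d(s)^r\,(\bar Z-\mathbb EZ).$$

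To choose the parameters, let $\lambda=\ln(2nL)$ and $\theta=\varepsilon\sqrt{d/(L|V_t|\lambda)}$. Up to a constant, $\theta$ is the threshold selected in the appendix of [3]. Set

$$r_{\max}=\begin{cases}\theta&\text{if }L\theta<1,\\ L\theta&\text{otherwise,}\end{cases}\qquad n_r=\Big\lfloor\frac{4\lambda b^2}{\varepsilon^2}\Big\rfloor.\tag{5}$$

**Theorem 1** (Theorem 1 of [3]). *The parameters (5) satisfy*

$$n_r=O\Big(\frac1\varepsilon\sqrt{\frac{d\log n}{|V_t|}}\Big),\qquad r_{\max}=O\Big(\varepsilon\sqrt{\frac d{|V_t|\log n}}\Big).$$

*For every normalized $\mathbf X$, every $s\in V_t$ and every $k$, Algorithm 1 with these parameters achieves*

$$\Pr\big[\,|\hat{\mathbf P}(s,k)-\mathbf P(s,k)|\le d(s)^r\varepsilon\,\big]\ge1-\frac1n.$$

*Its running time is*

$$O\Big(L\cdot\frac{\sqrt{L|V_t|\,d\log(nL)}}{\varepsilon}\cdot F\Big)\tag{6}$$

*in expectation for random features, and deterministically whenever $d_X=O(d)$.*

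**The hidden constants.** The proof in [3] appeals to the fixed value $L=4$ to absorb a factor of order $\varepsilon L+L^2\theta$ into the $O$-notation, and Theorem 1 follows that convention. Precisely, we prove that each of its three hidden constants is at most an absolute constant times

$$\kappa=\max\{1,\ \min\{L,\ L^2\theta\}\}.$$

So they are bounded if $L$ is bounded, and also if the factor absorbed in [3] is bounded. Section 4 shows that the theorem is false if all three are required to be absolute for all parameters. The factor can nevertheless be removed from the running time.

**Proposition 1.** *The bound (6) holds with an absolute constant, for all $L$, in both of the following cases.*

*(a) The weights are of either kind used in [3], namely $w_L=1$ or $w_\ell=\alpha(1-\alpha)^\ell$. The output of Algorithm 1 is unchanged.*

*(b) The weights are arbitrary, and each walk is scored at one level $\ell$, drawn with probability $w_\ell$. The error guarantee is unchanged.*

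For arbitrary weights and the unchanged output, we claim (6) only with the factor $\kappa$.

**The number of walks.** Since $b\le L\theta$, the choice (5) gives $n_r\le4Ld/|V_t|$. Hence no walks are needed once $|V_t|>4Ld$. The experiments in [3] likewise use $n_r=0$ on six of their seven datasets. Whenever $n_r\ge1$, Lemma 2 also shows that the output is unbiased.

## 4 Examples

**The time bound needs an assumption on the features.** Take a star with hub $h$, so that $d<3$. Let $L=F=|V_t|=1$ and $\varepsilon=1/2$, and let the normalized feature be the indicator of $h$. Any threshold of the order in Theorem 1 is below one for large $n$. The hub is then pushed at cost $\Omega(n)$, whereas (6) is $O(\sqrt{\log n})$. Column $h$ of $\mathbf M$ sums to $\frac1n+\frac{n-1}2$ here, which also exhibits the first invalid step noted in Section 2.

**The constants must be allowed to depend on $L$.** When $L$ grows, small residues can add up to a score of constant variance. Appendix B.3 uses this to prove the following.

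**Proposition 2.** *There is a family of inputs with $d_X=d$ on which no choice of $n_r$ and $r_{\max}$ meets all conclusions of Theorem 1 with absolute constants.*

## 5 Conclusion

Both halves of the GBP theorem follow from the recurrence (2). Taking degree-weighted norms in it bounds the running time. Telescoping it reduces the error to the deviation of one bounded sample mean.

## A Proofs

**Lemma 3** (Hoeffding [5]). *If $\bar Z$ is the average of $n_r\ge1$ independent copies of a random variable $Z\in[-b,b]$, then*

$$\Pr\big[\,|\bar Z-\mathbb EZ|>\varepsilon\,\big]\le2\exp\big(-n_r\varepsilon^2/(2b^2)\big).$$

### A.1 Proof of Lemma 1

Write $\|y\|=\sum_ud(u)|y(u)|$. Since $G$ is undirected,

$$\|\mathbf My\|\le\sum_v\sum_{u\in N(v)}|y(u)|=\|y\|.$$

Zeroing entries cannot increase this norm either, so $\|q_i\|\le\|x_k\|$ for all $i$. The number of neighbor updates at a level $i<L$ is therefore

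$$\sum_{u:\,q_i(u)\ne0}d(u)\le\frac{\|q_i\|}{r_{\max}}\le\frac{\|x_k\|}{r_{\max}}.$$

These updates also pay for splitting $y_{i+1}$ and adding the reserves to the output. Summing over levels and columns gives $O(FL+FLd_X/r_{\max})$. Each of the $|V_t|n_r$ walks takes $O(L)$ time to sample and $O(L^2)$ time per column to score. ∎

### A.2 Proof of Lemma 2

By (2), $\rho_0=x_k-q_0$ and $\rho_i=\mathbf Mq_{i-1}-q_i$ for $1\le i\le L$. Hence the following sum telescopes:

$$\sum_{i=0}^\ell\mathbf M^{\ell-i}\rho_i=\mathbf M^\ell x_k-q_\ell.$$

A walk from $s$ satisfies $\mathbb E\,\rho_i(v_j)=(\mathbf M^j\rho_i)(s)$, so $\mathbb EZ=\sum_\ell w_\ell\,(\mathbf M^\ell x_k-q_\ell)(s)$. Subtracting (1) from (4) gives the identity.

Every residue entry has absolute value at most $r_{\max}$, and $\rho_L=0$, so $|Z|\le Lr_{\max}$. If $r_{\max}\ge1$, nothing is pushed, and $|Z|=|\sum_\ell w_\ell\,x_k(v_\ell)|\le1$. ∎

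### A.3 Proof of Theorem 1

*Error.* We apply Lemma 2. If $n_r=0$, then $b<\varepsilon$ by (5), so $|\bar Z-\mathbb EZ|=|\mathbb EZ|<\varepsilon$. Otherwise $n_r\ge2\lambda b^2/\varepsilon^2$, because $\lfloor a\rfloor\ge a/2$ for $a\ge1$. Lemma 3 then bounds the failure probability by $2e^{-\lambda}\le1/n$.

*Parameters.* By (5), $b=\min\{1,L\theta\}$. Thus $Lb\le\kappa$ and $b^2\le L\theta b\le\kappa\theta$. Also $\kappa=L$ when $L\theta\ge1$. Consequently

$$\theta\le r_{\max}\le\kappa\theta,\qquad n_r\le\frac{4\kappa\lambda\theta}{\varepsilon^2}=\frac{4\kappa}\varepsilon\sqrt{\frac{d\lambda}{L|V_t|}}.$$

These are the stated orders, since $\ln n\le\lambda\le L\ln(2n)$.

*Time.* Put $T=Ld/\theta=L\sqrt{L|V_t|d\lambda}/\varepsilon$. The three terms in Lemma 1 satisfy

$$L\le T,\qquad L^2|V_t|n_r\le4\kappa T,\qquad \frac{Ld_X}{r_{\max}}\le\frac{d_X}d\,T.\tag{7}$$

The running time is therefore $O\big((\kappa+d_X/d)\,TF\big)$ with an absolute constant. This gives (6) when $d_X=O(d)$, and in expectation when $\mathbb E\,d_X\le d$. ∎

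## B Additional results

### B.1 Features that are random before scaling

Suppose the raw feature matrix has exchangeable rows, for instance i.i.d. rows. For a nonzero raw column, let $\mu$ be the distribution on $V$ proportional to its absolute values. After scaling by $\mathbf D^{-r}$ and normalizing,

$$\sum_ud(u)|x_k(u)|=\frac{\sum_u\mu(u)\,d(u)\,d(u)^{-r}}{\sum_u\mu(u)\,d(u)^{-r}}\le\sum_u\mu(u)\,d(u).$$

The inequality is Chebyshev's sum inequality: the oppositely ordered functions $d(u)$ and $d(u)^{-r}$ have nonpositive covariance under $\mu$. Given that the column is nonzero, exchangeability yields $\mathbb E\mu(u)=1/n$. Zero columns contribute nothing, so $\mathbb E\,d_X\le d$.

### B.2 Proof of Proposition 1

Since $\kappa\le L$, (7) gives $L|V_t|n_r\le4T$. It therefore suffices to score each walk in $O(L)$ time per column. We use prefix sums, as in [4], and sampling of a summation index, as in [2].

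(a) If $w_L=1$, then (3) has only $L+1$ terms. If $w_\ell=\alpha(1-\alpha)^\ell$, then

$$Z(v)=\sum_{a=0}^Lw_{L-a}\,g_a(v_{L-a}),\qquad g_a=\sum_{i=0}^a(1-\alpha)^i\rho_i.$$

Run through $a=0,\dots,L$, keeping $g_a-\rho_0$ in one sparse table. Updating the table costs no more than the pushes that created the residues. At each stage, every stored walk needs $O(1)$ lookups.

(b) For each walk, independently draw $\ell$ with probability $w_\ell$ and use the score $\sum_{i\le\ell}\rho_i(v_{\ell-i})$. With the remaining probability, use zero. This score has the same mean as $Z$ and the same bound $b$, so the error analysis in A.3 applies unchanged. ∎

### B.3 Proof of Proposition 2

Let $K$ be large and even. Take a star with hub $h$ and $K^2$ leaves, a $K$-clique $C$ whose nodes are all joined to $h$, and a separate $K$-clique $C'$. Add all self-loops. Then $n=(K+1)^2$ and $d<5$. Choose $r=0$ and $\mathbf X=\mathbf I$, so that $F=n$ and $d_X=d$. Let $L=K$, $w_L=1$, $\varepsilon=1/100$, and $V_t=\{s\}$ with $s\in C$.

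With absolute constants, the theorem would give $n_r=O(\sqrt{\log n})$, $r_{\max}=o(1)$, and time $O(K^{7/2}\sqrt{\log K})$. If $r_{\max}<1/K$, each of the $K$ columns supported on $C'$ pushes all of $C'$ at levels $1,\dots,K-1$. That costs $\Omega(K^4)$, so we must have $r_{\max}\ge1/K$.

Now consider the column that indicates $h$. By induction, $y_i=q_{i-1}(h)/(K+1)<r_{\max}$ on $C$ for $i\ge1$, so no node of $C$ is ever pushed. Level 1 pushes the leaves and leaves the residue $\rho_1(h)<K^{-2}$, after which $y_2\ge1/4$ throughout the star.

Each star node has at least a $1-1/K$ fraction of its neighbors in the star. By induction, $y_i\ge\frac14(1-1/K)^{i-2}\ge1/12>r_{\max}$ on the star for $2\le i\le K$. Hence the star carries no other residue, and $\rho_i\ge1/(12(K+1))$ on $C$ for $3\le i<K$. We distinguish two kinds of walk.

1. With probability $(K/(K+1))^K\ge1/e$, the walk stays in $C$. Its score is $z=\sum_i\rho_i(s)\ge1/12-o(1)$.
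2. With probability at least $(1-e^{-1/2}-o(1))/3$, it enters the star by step $K/2$ and stays there. It then misses the residues on $C$ at levels $i\le K/2$, so its score is at most $z-1/24+o(1)$.

If $n_r=0$, the error is $\mathbb EZ\ge z/e>\varepsilon$, since $Z\ge0$. Otherwise, the events "all walks are of the first kind" and "all walks are of the second kind" each have probability at least $e^{-O(\sqrt{\log n})}>1/n$. The outputs on these two events differ by more than $2\varepsilon$, so the error exceeds $\varepsilon$ throughout one of them. In both cases the error guarantee fails. ∎
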